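# Error tolerance of proximal-like algorithms with vector and matrix kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Flåm and Antipin proved that two Bregman proximal algorithms for monotone equilibrium problems on compact convex sets converge if the kernel has a Lipschitz gradient and the errors $\varepsilon_k$ in the subproblems have summable square roots. We find the exact error tolerance of standard kernels that lack the Lipschitz property. Let $1<p<2$. For the kernel $\sum_i|x_i|^p/p$, the square-root condition is still the right one. For its matrix analogue, on positive semidefinite matrices of unit trace and order at least three, it is insufficient. There a nonincreasing error sequence guarantees convergence of the iterates if and only if $\sum_k\varepsilon_k^{1-1/p}<+\infty$. Failure occurs already in convex minimization. Both results extend to a class of kernels generated by scalar functions with concave derivative on the positive axis. For the matrix kernels in that class, on the same sets, the square-root condition suffices only when the gradient is Lipschitz.

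*Keywords:* Equilibrium problems; Proximal point algorithms; Bregman distances; Numerical errors; Spectral functions; Counterexamples

## 1. Introduction

Let $X$ be a nonempty compact convex subset of a Euclidean space $E$. An *equilibrium* of $F:X\times X\to\mathbb R$ is a point

$$x^*\in\operatorname{argmin}\{F(x^*,x)\mid x\in X\}.\tag{1.1}$$

Throughout, $F$ is jointly lower semicontinuous, continuous in its first argument, and convex in its second. The set $S$ of equilibria is then nonempty and closed [6, Proposition 1.1 and its proof]. We also assume monotonicity in the sense of [6]:

$$F(x,x^*)\le F(x,x)\quad\text{for all }x\in X,\ x^*\in S.\tag{1.2}$$

This covers convex minimization, where $F(x,y)=f(y)$, as well as saddle problems and monotone variational inequalities.

Flåm and Antipin [6] solve (1.1) by proximal steps in the Bregman distance of a kernel $\psi$. At stage $k$ the minimal value of each subproblem may be missed by $\varepsilon_k$. They prove that the iterates converge when $\psi'$ is Lipschitz and

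$$\sum_k\varepsilon_k^{1/2}<+\infty.\tag{1.3}$$

The Lipschitz hypothesis excludes the power kernels $\sum_i|x_i|^p/p$ and $\operatorname{tr}|x|^p/p$ with $1<p<2$, which are customary for $\ell_1$ and nuclear norm geometries [9]. One might expect it to be dispensable for them. They are strongly convex on $X$, so (1.3) makes the distances between computed and exact steps summable. In the Euclidean case that is enough, by Rockafellar [11].

We show that this expectation is right for vectors and wrong for matrices. Consider the errors $\varepsilon_k=(k+1)^{-a}$. With the vector kernel, on any $X$ with more than one point, they guarantee convergence exactly when $a>2$. With the matrix kernel, on positive semidefinite matrices of unit trace and order at least three, they do so exactly when

$$a>p/(p-1).$$

The reason is geometric. The vector kernel is singular along hyperplanes, whereas the matrix kernel is singular along a curved set. Very small errors can hold the iterates on that set, and the restriction of a convex objective to it can behave like an arbitrary smooth function. What fails is convergence to a point. The distance to $S$ tends to zero as soon as $\varepsilon_k\to0$.

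Other error criteria for Bregman methods control a residual in the optimality condition [5,13,14], or use approximate subgradients of the objective alone [7]. They are sufficient conditions, and do not determine the accuracy needed in the value of the subproblem. Errors in value are studied in [12] for online mirror descent, where the issue is regret against changing losses. Bolte and Pauwels [2] obtain nonconvergent exact mirror descent with a specially constructed kernel whose gradient blows up at the boundary. Here the power kernels are standard, and the exact iterations converge.

Our sufficient condition for matrices follows Eckstein's principle [5] that errors in $\psi'$ should be summable. The main contribution is the matching lower bound. Its proof adapts the spiralling gradient flow of Palis and de Melo [10]; see also [1].

Section 2 presents the kernels and Section 3 recalls the algorithms. Section 4 proves convergence, and Section 5 constructs the counterexamples.

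## 2. Examples

A *kernel* is here a continuously differentiable convex function $\psi:E\to\mathbb R$ whose Bregman distance satisfies, for some $\sigma>0$,

$$D(x,y):=\psi(x)-\psi(y)-\langle\psi'(y),x-y\rangle\ge\sigma\|x-y\|^2\quad\text{on }X\times X.\tag{2.1}$$

Such a function meets all requirements on $\psi$ in [6], except possibly the Lipschitz condition.

**Definition 2.1.** A *profile* is an even, continuously differentiable function $\varphi:\mathbb R\to\mathbb R$, with $\varphi(0)=0$, whose derivative is concave, strictly increasing and unbounded on $[0,+\infty)$. We denote its convex conjugate by $\varphi^*$, and define $w(\varepsilon)\ge0$ by

$$\varphi^*(w(\varepsilon))=\varepsilon.$$

The *power profile* $|t|^p/p$, $1<p\le2$, has $w(\varepsilon)=(q\varepsilon)^{1/q}$, where $q=p/(p-1)$.

By concavity, the slopes of $\varphi'$ on $[-T,T]$ are at least $\varphi'(T+1)-\varphi'(T)>0$. Thus $\varphi$ is strongly convex on bounded intervals. Also, $\varphi'$ is Lipschitz on every set $\{0\}\cup\{t:\delta\le|t|\le T\}$ with $\delta>0$. The derivative $(\varphi^*)'=(\varphi')^{-1}$ is convex on $[0,+\infty)$ and vanishes at $0$. Consequently,

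$$\varphi^*(t)/t^2\ \text{ is nondecreasing for }t>0.\tag{2.2}$$

We write $D_\varphi$ for the scalar Bregman distance of $\varphi$.

**Vector kernels.** On $E=\mathbb R^n$ let $\psi(x)=\sum_i\varphi(x_i)$. Then $D(x,y)=\sum_iD_\varphi(x_i,y_i)$, and (2.1) holds.

**Matrix kernels.** Let $E$ consist of the real symmetric $n\times n$ matrices, with $\langle x,y\rangle=\operatorname{tr}xy$, and let $\psi(x)=\operatorname{tr}\varphi(x)$. Then $\psi$ is convex and continuously differentiable, with $\psi'(x)=\varphi'(x)$; see [8].

Take spectral decompositions $x=\sum_i\lambda_iu_iu_i^T$ and $y=\sum_j\mu_jv_jv_j^T$. The numbers $c_{ij}=\langle u_i,v_j\rangle^2$ form a doubly stochastic matrix. Expanding the traces, as in [4], gives

$$D(x,y)=\sum_{i,j}c_{ij}D_\varphi(\lambda_i,\mu_j),\qquad \|x-y\|^2=\sum_{i,j}c_{ij}(\lambda_i-\mu_j)^2,\tag{2.3}$$

$$\|\psi'(x)-\psi'(y)\|^2=\sum_{i,j}c_{ij}\{\varphi'(\lambda_i)-\varphi'(\mu_j)\}^2.\tag{2.4}$$

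Hence (2.1) holds. Moreover, $\psi'$ is Lipschitz on any bounded set of matrices whose nonzero eigenvalues stay away from zero. Keeping one index $j$ with $\mu_j=0$ in (2.3), and applying Jensen's inequality, we get

$$D(x,y)\ge\varphi(v^Txv)\quad\text{whenever }yv=0,\ \|v\|=1.\tag{2.5}$$

**Proposition 2.2.** *For a matrix kernel, $D(x,y)\le\varepsilon$ implies $\|\psi'(x)-\psi'(y)\|\le2\sqrt{n+1}\,w(\varepsilon)$.*

**Proof.** We may assume $\varepsilon>0$. The function $h=(\varphi^*)'$ satisfies $|h(z)-h(a)|\ge h(|z-a|/2)$. This follows from superadditivity when $z$ and $a$ have the same sign, and from oddness otherwise. With $a=\varphi'(\lambda)$ and $b=\varphi'(\mu)$, therefore,

$$D_\varphi(\lambda,\mu)=\int_a^b\{h(z)-h(a)\}\,dz\ge\varphi^*(|a-b|/2).$$

Either $|a-b|\le2w(\varepsilon)$, or (2.2) bounds the last term below by $\varepsilon(a-b)^2/(4w(\varepsilon)^2)$. In both cases

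$$(a-b)^2\le4w(\varepsilon)^2\{1+D_\varphi(\lambda,\mu)/\varepsilon\}.$$

Sum with the weights $c_{ij}$, whose total is $n$. □

The next definition isolates the property of matrix kernels that produces divergence.

**Definition 2.3** (Creases). Let $Y\subset X$ be compact and convex. A smooth embedded two-dimensional surface $M\subset Y$ is a *$\varphi$-crease* of $\psi$ in $Y$ if:

(i) some quadratic function $Q$ on $E$ with positive definite Hessian vanishes on $M$;

(ii) the restriction of $\psi'$ to $M$ is Lipschitz;

(iii) for some $c_0>0$,

$$D(x,y)\ge\varphi\big(c_0\|N_y(x-y)\|\big)\quad\text{for all }x\in Y,\ y\in M,$$

where $N_y$ projects orthogonally onto the normal space of $M$ at $y$.

**Example 2.4** (Unit trace). Let $\Sigma_n$ be the set of positive semidefinite $n\times n$ matrices of trace one. For a matrix kernel, the surface

$$M=\{uu^T\mid u\in\mathbb R^3,\ \|u\|=1\}$$

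is a $\varphi$-crease in $\Sigma_3$. Indeed, (i) holds with $Q(x)=\|x\|^2-1$, and (ii) holds because $\psi'(y)=\varphi'(1)y$ on $M$.

The tangent plane at $y=uu^T$ is $\{uh^T+hu^T\mid h\perp u\}$. For $x\in\Sigma_3$ put $B=(I-y)x(I-y)$. Then $N_y(x-y)=B-(\operatorname{tr}B)y$. If $t_1\ge t_2\ge0$ are the eigenvalues of $B$ on $u^\perp$, we have

$$\|N_y(x-y)\|^2=t_1^2+t_2^2+(t_1+t_2)^2\le6t_1^2.$$

Since $t_1=v^Txv$ for some unit vector $v\perp u$, inequality (2.5) gives (iii). For $n>3$ the same crease lies in a face of $\Sigma_n$.

**Example 2.5** (Interior creases). Let $n\ge4$, and suppose the interior of $X$ contains a singular matrix. After a small perturbation this matrix has rank $n-1$, so two of its nonzero eigenvalues have the same sign. Matrix kernels are invariant under orthogonal conjugation and change of sign. We may therefore take the matrix to be $\operatorname{diag}(A,0,A')$, with $A$ positive definite of order two and $A'$ invertible.

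For $(b,t)\in\mathbb R^2\times\mathbb R$ put

$$x(b,t)=\begin{pmatrix}(1-t)A&A^{1/2}b&0\\ b^TA^{1/2}&t&0\\0&0&A'\end{pmatrix}.$$

Let $Y$ be the image of a small closed ball around $(0,0)$. Let $M$ be the image of the part of the sphere $\|b\|^2+t^2-t=0$ inside the open ball. This quadratic function extends from the affine hull of $Y$ to a function $Q$ as in (i).

A point $y=x(b,t)\in M$ has the null vector $v=(-A^{-1/2}b,\,1-t,\,0)$, and its other eigenvalues stay away from zero. This gives (ii).

Differentiating $v^Tyv=0$ along $M$ shows that the functional $z\mapsto v^Tzv$ vanishes on the tangent plane at $y$. On the three-dimensional direction space of $Y$, its norm is bounded away from zero if the ball is small, since at $(b,t)=(0,0)$ it is the coordinate $t$. Thus $|v^Txv|=|v^T(x-y)v|$ is at least a fixed positive multiple of $\|N_y(x-y)\|$ for $x\in Y$. Now (2.5) gives (iii).

## 3. The algorithm

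We use the two procedures of [6] without modification.

**Algorithm.** Given $x^0\in X$, choose for $k=0,1,\dots$

$$x^{k+1}\in\varepsilon_k\text{-}\operatorname{argmin}\{\alpha_kF(x^{k+},x)+D(x,x^k)\mid x\in X\}.\tag{3.1}$$

Under *perfect foresight*, $x^{k+}=x^{k+1}$. Under *imperfect foresight*,

$$x^{k+}\in\varepsilon_k\text{-}\operatorname{argmin}\{\alpha_kF(x^k,x)+D(x,x^k)\mid x\in X\}.\tag{3.2}$$

Here $\varepsilon$-argmin is the set of feasible points whose value exceeds the minimum by at most $\varepsilon$. The steps always satisfy $0<\inf\alpha_k\le\sup\alpha_k<+\infty$.

Under imperfect foresight we retain the smoothness hypothesis of [6]. It asks for a constant $\Lambda>0$, with $\Lambda\sup\alpha_k<1$, such that on $X$

$$|F(a,b)-F(a',b)-F(a,b')+F(a',b')|\le2\Lambda\{D(a,a')D(b,b')\}^{1/2}.\tag{3.3}$$

A sequence generated under these rules is called a *run*.

**Definition 3.1.** The pair $(\psi,X)$ *tolerates* $\{\varepsilon_k\}$ if every run with these errors converges to an equilibrium, for every $F$ and $\{\alpha_k\}$ satisfying the assumptions above and for both kinds of foresight.

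When $F(x,y)=f(y)$, condition (1.2) is automatic and (3.3) holds for every $\Lambda>0$. The choice $x^{k+}=x^{k+1}$ then satisfies (3.2) as well. A counterexample in convex minimization thus applies to both procedures.

## 4. Convergence

Let $\hat x^{k+1}$ denote the exact minimizer in (3.1), for the given $x^{k+}$. The following three lemmas hold for every kernel. The first is a variant of the main estimate in [6] that uses no Lipschitz condition on $\psi'$.

**Lemma 4.1.** *In every run $D(x^{k+1},\hat x^{k+1})\le\varepsilon_k$. Moreover, there are $c,C>0$ such that, for all $k$ and all $x^*\in S$,*

$$D(x^*,\hat x^{k+1})\le D(x^*,x^k)-c\delta_k+C\varepsilon_k,\tag{4.1}$$

*where $\delta_k=\|x^{k+}-x^k\|^2+\|x^{k+1}-x^{k+}\|^2$.*

**Proof.** Let $h$ be convex, let $\hat z$ minimize $h+D(\cdot,x)$ on $X$, and let $z$ be an $\varepsilon$-minimizer. The optimality condition at $\hat z$ and the three-point identity [3] give, for $\xi\in X$,

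$$\begin{aligned}h(\xi)+D(\xi,x)&\ge h(\hat z)+D(\hat z,x)+D(\xi,\hat z)\\&\ge h(z)+D(z,x)+D(\xi,\hat z)-\varepsilon.\end{aligned}\tag{4.2}$$

Taking $\xi=z$ proves the first assertion.

Write $x,y,z,\hat z$ for $x^k,x^{k+},x^{k+1},\hat x^{k+1}$, and drop the index $k$. By (4.2) and (1.2),

$$\alpha F(y,y)+D(x^*,x)\ge\alpha F(y,z)+D(z,x)+D(x^*,\hat z)-\varepsilon.\tag{4.3}$$

If $y=z$, this proves (4.1).

Under imperfect foresight, let $\hat y$ be the exact minimizer in (3.2). Put $A=D(y,x)^{1/2}$ and $B=D(z,\hat y)^{1/2}$. By (4.2), $D(y,\hat y)\le\varepsilon$ and

$$\alpha F(x,z)+D(z,x)\ge\alpha F(x,y)+A^2+B^2-\varepsilon.$$

Applying (3.3) twice, with $\hat y$ as an intermediate second argument, gives

$$F(x,z)-F(y,z)-F(x,y)+F(y,y)\le2\Lambda A(B+\sqrt\varepsilon).$$

Combine these inequalities with (4.3), and put $\kappa=1-\Lambda\sup\alpha_k>0$. Then

$$\begin{aligned}D(x^*,x)-D(x^*,\hat z)&\ge\kappa(A^2+B^2)-2A\sqrt\varepsilon-2\varepsilon\\&\ge\tfrac\kappa2(A^2+B^2)-(2+2/\kappa)\varepsilon.\end{aligned}$$

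Finally, (2.1) gives $\sigma\delta_k\le A^2+2B^2+2\varepsilon$. □

**Lemma 4.2.** *If $\varepsilon_k\to0$, then $\delta_k\to0$ and every cluster point of the run is an equilibrium.*

**Proof.** The function $V(x)=\min_{x^*\in S}D(x^*,x)$ is uniformly continuous on $X$ and vanishes exactly on $S$. Since $\|x^{k+1}-\hat x^{k+1}\|\to0$, Lemma 4.1 gives

$$V(x^{k+1})\le V(x^k)-c\delta_k+o(1).\tag{4.4}$$

Choose a subsequence along which $V(x^{k+1})\to\limsup_jV(x^j)$. By (4.4), $\delta_k\to0$ along it. Passing to a further subsequence, we may assume that $x^k,x^{k+},x^{k+1}$ have a common limit $\bar x$, and that $\alpha_k\to\alpha>0$. The continuity assumptions on $F$, applied to (3.1), yield

$$\alpha F(\bar x,\bar x)\le\alpha F(\bar x,\xi)+D(\xi,\bar x)\quad\text{for all }\xi\in X.$$

Replace $\xi$ by $\bar x+t(\xi-\bar x)$, use convexity, and let $t\downarrow0$. The Bregman term is $o(t)$, so $\bar x\in S$. Hence $V(x^k)\to0$ along the whole sequence, and (4.4) gives $\delta_k\to0$. □

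**Lemma 4.3.** (a) *Let $a_k,b_k\ge0$ satisfy $\liminf a_k=0$ and $\sum b_k<+\infty$. Suppose, for some $\rho>0$, that $a_{k+1}\le a_k+b_k$ whenever $k$ is large and $a_k\le\rho$. Then $a_k\to0$.*

(b) *Suppose* (1.3) *holds, and a run has a cluster point $\bar x$ near which $D(\bar x,\cdot)$ is Lipschitz. Then the run converges to $\bar x\in S$.*

**Proof.** (a) Given $\eta\in(0,\rho)$, choose a large $j$ with $a_j+\sum_{k\ge j}b_k\le\eta$. By induction, $a_k\le\eta$ for all $k\ge j$.

(b) Lemma 4.2 gives $\bar x\in S$. Put $a_k=D(\bar x,x^k)$. By Lemma 4.1,

$$D(\bar x,\hat x^{k+1})\le a_k+C\varepsilon_k,\qquad\|x^{k+1}-\hat x^{k+1}\|\le(\varepsilon_k/\sigma)^{1/2}.$$

For large $k$ and small $a_k$, both points lie where $D(\bar x,\cdot)$ is Lipschitz. Thus $a_{k+1}\le a_k+C'\varepsilon_k^{1/2}$, and (a) applies. □

**Theorem 4.4** (Exact tolerance of vector kernels). *Let $\psi$ be the vector kernel of any profile, and let $X$ contain more than one point. Then $(\psi,X)$ tolerates $\{\varepsilon_k\}$ if and only if* (1.3) *holds.*

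**Proof.** We check that $D(\bar x,\cdot)$ is Lipschitz near any $\bar x$. If $\bar x_i\ne0$, then $\varphi'$ is Lipschitz near $\bar x_i$. If $\bar x_i=0$, the corresponding term is

$$D_\varphi(0,t)=t\varphi'(t)-\varphi(t).$$

This function is even, continuous, and locally Lipschitz for $t>0$. Its derivative there is $t\varphi''(t)$ almost everywhere, which lies in $[0,\varphi'(t)]$ by concavity. So it is Lipschitz near $0$ too, and Lemma 4.3 proves sufficiency.

For necessity take $F=0$. Choose a nondegenerate closed segment in $X$ on which each coordinate vanishes either everywhere or nowhere. On it $D(x,y)\le C\|x-y\|^2$, so all moves of length at most $(\varepsilon_k/C)^{1/2}$ are permitted. If (1.3) fails, a run can visit both endpoints infinitely often. □

**Theorem 4.5** (Convergence with matrix kernels). *Let $\psi$ be the matrix kernel of a profile. For every $X$, the pair $(\psi,X)$ tolerates all errors satisfying*

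$$\sum_kw(\varepsilon_k)<+\infty.\tag{4.5}$$

**Proof.** By (2.2), condition (4.5) implies (1.3). Any cluster point $\bar x$ therefore belongs to $S$. The three-point identity and Proposition 2.2 give

$$\begin{aligned}D(\bar x,x^{k+1})-D(\bar x,\hat x^{k+1})&\le\langle\psi'(\hat x^{k+1})-\psi'(x^{k+1}),\bar x-x^{k+1}\rangle\\&\le2\sqrt{n+1}\,\operatorname{diam}(X)\,w(\varepsilon_k).\end{aligned}$$

Add (4.1), and apply Lemma 4.3(a) with $a_k=D(\bar x,x^k)$. □

On some sets of matrices the weaker condition (1.3) is enough.

**Proposition 4.6.** *A matrix kernel tolerates all errors satisfying* (1.3) *if $X$ contains no singular matrix, or if $X=\Sigma_2$.*

**Proof.** If a run has an invertible cluster point, Lemma 4.3(b) applies. It remains to exclude a nonconvergent run in the disc $\Sigma_2$ whose cluster points all lie on the boundary circle. Since $\delta_k\to0$, its cluster set is connected, and so contains an arc.

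The set $S$ is convex. To see this, let $z\in\operatorname{conv}S$. By (1.2) and convexity, $F(x,z)\le F(x,x)$ for all $x$. For $x_t=z+t(y-z)$, with $y\in X$ and $0<t\le1$, convexity then gives $F(x_t,y)\ge F(x_t,x_t)$. Letting $t\downarrow0$ shows that $z\in S$.

Thus $S$ contains a neighborhood in $\Sigma_2$ of the midpoint $\bar x$ of the arc. When $k$ is large and $x^k$ is near $\bar x$, both $x^k$ and $x^{k+}$ belong to $S$. Hence

$$F(x^{k+},x^k)\le F(x^{k+},x^{k+})\le F(x^{k+},x^{k+1}),$$

and (3.1) gives $D(x^{k+1},x^k)\le\varepsilon_k$. Lemma 4.3(a), with $a_k=\|x^k-\bar x\|$, shows that the run converges, a contradiction. □

## 5. Divergence

Fix a kernel $\psi$ and a $\varphi$-crease $M$ in $Y\subset X$. The first lemma measures the error made by solving a subproblem only along $M$.

**Lemma 5.1.** *Let $x,y\in M$, and let $h$ be convex and differentiable. If*

$$R=h'(y)+\psi'(y)-\psi'(x)$$

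*is normal to $M$ at $y$, then $y$ minimizes $h+D(\cdot,x)$ on $Y$ with error at most $\varphi^*(\|R\|/c_0)$.*

**Proof.** For $z\in Y$ put $t=\|N_y(z-y)\|$. Convexity and the three-point identity give

$$\begin{aligned}h(z)+D(z,x)-h(y)-D(y,x)&\ge\langle R,z-y\rangle+D(z,y)\\&\ge-\|R\|t+\varphi(c_0t)\ge-\varphi^*(\|R\|/c_0).\qquad\square\end{aligned}$$

We next construct a convex function whose restriction to $M$ has a spiral valley. Locally $M$ is a graph over a tangent plane. After scaling, there are thus an affine map $\pi:E\to\mathbb R^2$ and a smooth map $\xi$ from the closed disc $U=\{\|u\|\le2\}$ into $M$, with $\pi(\xi(u))=u$.

In polar coordinates $(r,\theta)$ on $\mathbb R^2$ put, for $r>1$,

$$s=\frac1{r-1},\qquad\tau=10s-\theta,\qquad g=e^{-s}(2+\sin\tau).$$

Let $g=0$ for $r\le1$. Then $g$ is $C^\infty$ with bounded Hessian. Fix $\nu$ so large that

$$f_0=g\circ\pi+\nu Q$$

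is convex on $E$. Since $Q$ vanishes on $M$, we have $f_0\circ\xi=g$.

**Lemma 5.2.** *There is a constant $K$ with the following property. Let $\Theta$ be convex and continuously differentiable on $[0,+\infty)$, with $\Theta(0)=0$ and $0<\Theta'\le1$ on $(0,+\infty)$. Let $\{\gamma_k\}$ be positive and bounded, with $\sum\gamma_k=+\infty$. Then there are points $x^k\in M$ such that, with $\lambda_k=f_0(x^k)$ and $\beta_k=\gamma_k\Theta'(\lambda_{k+1})$:*

(a) *$R_k=\beta_kf_0'(x^{k+1})+\psi'(x^{k+1})-\psi'(x^k)$ is normal to $M$ at $x^{k+1}$, and $\|R_k\|\le K\beta_k$;*

(b) *$\lambda_k$ decreases strictly to $0$, and $\Theta(\lambda_k)-\Theta(\lambda_{k+1})\ge\gamma_k\Theta(\lambda_{k+1})^2/K$;*

(c) *the cluster set of $\{x^k\}$ is the closed curve $\xi(\{r=1\})$.*

**Proof.** *Preliminary estimates.* Put $d(v,u)=D(\xi(v),\xi(u))$. Its gradient in $v$ is

$$d'(v,u)=\xi'(v)^T\{\psi'(\xi(v))-\psi'(\xi(u))\}.$$

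By (2.1) and Definition 2.3(ii), there are $c_1,C_1>0$ with

$$d(v,u)\ge c_1\|v-u\|^2,\qquad\|d'(v,u)\|\le C_1\|v-u\|.\tag{5.1}$$

Taylor's formula for $\xi$ gives $\langle d'(v,u),v-u\rangle=d(v,u)+d(u,v)+O(\|v-u\|^3)$. Hence

$$\langle d'(v,u),v-u\rangle\ge c_1\|v-u\|^2\quad\text{when }\|v-u\|\text{ is small}.\tag{5.2}$$

With $e_r,e_\theta$ the polar unit vectors, we have on $1<r\le2$

$$\begin{aligned}g'&=-e^{-s}\{(10\cos\tau-2-\sin\tau)s^2e_r+r^{-1}\cos\tau\;e_\theta\},\\ \tau'&=-10s^2e_r-r^{-1}e_\theta.\end{aligned}\tag{5.3}$$

Use the radial component of $g'$ when $|\cos\tau|\le1/20$, and the angular component otherwise. This shows that

$$\|g'\|\ge e^{-s}/40\ge g/120.\tag{5.4}$$

*The sequence.* We choose a large number $\bar s$ below. Start at a point $u^0$ with $s_0=\bar s+2$ and $\theta_0=10s_0$, so that $\tau_0=0$. Define

$$u^{k+1}\in\operatorname{argmin}\{\gamma_k\Theta(g(v))+d(v,u^k)\mid v\in U\},\qquad x^k=\xi(u^k).$$

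Comparison with $v=u^k$ gives $\lambda_{k+1}\le\lambda_k$ and

$$c_1\|u^{k+1}-u^k\|^2\le\gamma_k\{\Theta(\lambda_k)-\Theta(\lambda_{k+1})\}.\tag{5.5}$$

Suppose $r_k>1$ and $s_k\ge\bar s$. The right side of (5.5) is at most $3\gamma_ke^{-s_k}$, so the step has length $O(e^{-s_k/2})$. For large $\bar s$, the segment $[u^k,u^{k+1}]$ therefore lies in $1<r<2$, and $s_k/2\le s\le2s_k$ on it.

Continue $\theta$ along this segment to define $\theta_{k+1}$ and $\tau_{k+1}$. By (5.3), $|\tau_{k+1}-\tau_k|\le1$ for large $\bar s$. Furthermore,

$$e^{-s_{k+1}}\le\lambda_{k+1}\le\lambda_0\le3e^{-s_0},$$

so $s_{k+1}\ge\bar s$. By induction these statements hold for all $k$. We take $\bar s$ large enough that (5.2) applies to every step.

*Proof of* (a) *and* (b). The point $u^{k+1}$ is interior to $U$, so

$$\beta_kg'(u^{k+1})+d'(u^{k+1},u^k)=0.$$

This says that $\xi'(u^{k+1})^TR_k=0$. Put $\Delta=u^{k+1}-u^k$. By (5.1) and (5.2),

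$$c_1\|\Delta\|\le\beta_k\|g'(u^{k+1})\|\le C_1\|\Delta\|,\tag{5.6}$$

$$\langle g'(u^{k+1}),\Delta\rangle\le-\frac{c_1}{C_1}\|g'(u^{k+1})\|\,\|\Delta\|<0.\tag{5.7}$$

The left inequality in (5.6) and the Lipschitz continuity of $\psi'\circ\xi$ give the bound in (a).

By (5.4) and the convexity of $\Theta$,

$$\beta_k\|g'(u^{k+1})\|\ge\gamma_k\Theta'(\lambda_{k+1})\lambda_{k+1}/120\ge\gamma_k\Theta(\lambda_{k+1})/120.$$

Together with (5.5) and (5.6), this proves the inequality in (b). The constants in (a) and (b) depend on neither $\Theta$ nor $\{\gamma_k\}$. Since $\lambda_k>0$ and $\sum\gamma_k=+\infty$, the rest of (b) follows. In particular $s_k\to+\infty$.

*Proof of* (c). We claim that $\tau_k\le0$ for all $k$. Otherwise $\tau_k\le0<\tau_{k+1}\le1$ for some $k$. At $u^{k+1}$ the coefficient $10\cos\tau-2-\sin\tau$ in (5.3) then exceeds $2$.

Consequently, the direction of $g'(u^{k+1})$ and the directions of $\tau'$ along $[u^k,u^{k+1}]$ are all close to $-e_r(u^{k+1})$. The discrepancies tend to zero uniformly as $\bar s\to+\infty$. Choose $\bar s$ so large that these unit vectors differ from one another by less than $c_1/C_1$. Then (5.7) gives $\langle\tau',\Delta\rangle<0$ on the whole segment. So $\tau_{k+1}<\tau_k$, a contradiction.

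It follows that $\theta_k\ge10s_k\to+\infty$. Since $r_k\to1$ and $\theta_{k+1}-\theta_k\to0$, the cluster set of $\{u^k\}$ is the unit circle. □

**Theorem 5.3** (Divergence along a crease). *Suppose $\psi$ has a $\varphi$-crease in some $Y\subset X$. Let $\{\varepsilon_k\}$ be nonincreasing with $\sum w(\varepsilon_k)=+\infty$, and let the steps $\{\alpha_k\}$ be given. Then there is a convex function $f:E\to\mathbb R$ for which the problem $F(x,y)=f(y)$ has a run, with these errors and steps, whose cluster set is a simple closed curve. If $Y=X$, then $f$ can be taken continuously differentiable.*

**Proof.** Put $w_k=w(\varepsilon_k)>0$ and

$$\eta_k=\frac{\delta\,w_k}{w_0+\dots+w_k},\qquad\gamma_k=\alpha_k\eta_k.$$

The sequence $\{\eta_k\}$ decreases to $0$, and its sum diverges by the Abel–Dini theorem. Choose $\delta>0$ so small that $K\gamma_k\le c_0w_k$ for all $k$. Apply Lemma 5.2 with $\Theta(\lambda)=\lambda$, so that $\beta_k=\gamma_k$.

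Let $\Gamma=0$ on $(-\infty,0]$. On the positive axis prescribe $\Gamma'(\lambda_{k+1})=\eta_k$, with $\Gamma'$ affine between consecutive nodes and constant beyond $\lambda_1$. Then $\Gamma'$ is continuous, nonnegative and nondecreasing on $\mathbb R$. Hence $f=\Gamma\circ f_0$ is convex and continuously differentiable, and

$$\alpha_kf'(x^{k+1})=\gamma_kf_0'(x^{k+1}).$$

By Lemmas 5.1 and 5.2(a), the point $x^{k+1}$ minimizes $\alpha_kf+D(\cdot,x^k)$ on $Y$ with error at most

$$\varphi^*(K\gamma_k/c_0)\le\varphi^*(w_k)=\varepsilon_k.$$

This settles the case $Y=X$.

In general, the functions $\alpha_kf+D(\cdot,x^k)$ have a common Lipschitz constant $L$ on $X$. Add $(L/\inf\alpha_k)\operatorname{dist}(\cdot,Y)$ to $f$. The values on $Y$ are unchanged, and each subproblem now has the same minimum on $X$ as on $Y$. □

Theorems 4.5 and 5.3, together with Examples 2.4 and 2.5, give the main result.

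**Theorem 5.4** (Exact tolerance of matrix kernels). *Let $\psi$ be the matrix kernel of a profile. Suppose that $X=\Sigma_n$ with $n\ge3$, or that $n\ge4$ and the interior of $X$ contains a singular matrix. Then $(\psi,X)$ tolerates a nonincreasing sequence $\{\varepsilon_k\}$ if and only if*

$$\sum_kw(\varepsilon_k)<+\infty.$$

*For the power profile this means $\sum_k\varepsilon_k^{1-1/p}<+\infty$. The condition is necessary even if only convex minimization problems are admitted.* □

In particular, the Lipschitz hypothesis of [6] cannot be weakened at all within this class of kernels.

**Corollary 5.5.** *Let $X$ be as in Theorem* 5.4.

(a) *The matrix kernel of a profile $\varphi$ tolerates all errors satisfying* (1.3) *if and only if $\varphi'$ is Lipschitz.*

(b) *No sequence of positive errors is tolerated by the matrix kernels of all profiles.*

**Proof.** (a) If $\varphi'$ has Lipschitz constant $L$, then $w(\varepsilon)\le(2L\varepsilon)^{1/2}$, and Theorem 4.5 applies.

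Otherwise concavity gives $\varphi'(t)/t\to+\infty$ as $t\downarrow0$. Hence $w(\varepsilon)/\sqrt\varepsilon\to+\infty$ as $\varepsilon\downarrow0$. Choose $e_j\downarrow0$ with $2^j\sqrt{e_j}\le w(e_j)\le1$, and repeat each $e_j$ exactly $\lceil1/w(e_j)\rceil$ times. The resulting nonincreasing sequence satisfies (1.3) but not (4.5).

(b) Passing to running minima, we may assume that $\{\varepsilon_k\}$ is nonincreasing. Define a profile by

$$(\varphi^*)'(t)=\sum_{j\ge0}2^{-j-1}\varepsilon_j\max\Big\{t-\frac1{j+2},\,0\Big\},\qquad t\ge0.$$

For $t\le1/(k+1)$ only the terms with $j\ge k$ contribute. Thus $\varphi^*(1/(k+1))\le\varepsilon_k$, and so $w(\varepsilon_k)\ge1/(k+1)$. □

The objective in Theorem 5.3 depends on the errors. At the cost of a logarithmic factor, one smooth objective serves for all profiles.

**Theorem 5.6** (One smooth objective). *There is a convex $C^\infty$ function $f$ on the symmetric $3\times3$ matrices with the following property. For the matrix kernel of any profile, and any steps $\{\alpha_k\}$, minimization of $f$ on $\Sigma_3$ has a nonconvergent run with*

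$$\varepsilon_k=\varphi^*\Big(\frac{C\log^2(k+2)}{k+1}\Big)$$

*for some constant $C$. For every power profile with $1<p<2$, these errors satisfy* (1.3), *and $\sum_k\|x^{k+1}-\hat x^{k+1}\|<+\infty$.*

**Proof.** Use the crease of Example 2.4. The function $f_0$ does not depend on the profile. Let $\Theta=0$ on $(-\infty,0]$ and $\Theta'(\lambda)=e^{-1/\lambda}$ for $\lambda>0$. Then $f=\Theta\circ f_0$ is convex and $C^\infty$.

Apply Lemma 5.2 with $\gamma_k=\alpha_k$. By Lemma 5.1, the resulting nonconvergent sequence is a run with errors $\varphi^*(K\beta_k/c_0)$. It remains to estimate $\beta_k$.

Put $G_k=\Theta(\lambda_k)$. Lemma 5.2(b) gives $G_k\ge G_{k+1}+cG_{k+1}^2$ for some $c>0$. Therefore

$$\frac1{G_{k+1}}-\frac1{G_k}\ge\frac c{1+cG_0},$$

and $G_k=O(1/k)$. Differentiation shows that $\lambda^2e^{-1/\lambda}\le3\Theta(\lambda)$ for $0<\lambda\le1$. Thus $\lambda_k^2\Theta'(\lambda_k)=O(1/k)$.

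If $\lambda_k\ge1/\log k$, this gives $\Theta'(\lambda_k)=O(\log^2k/k)$. Otherwise $\Theta'(\lambda_k)\le1/k$ directly. Hence $\beta_k=O(\log^2k/k)$, as required. The final assertions follow from $q>2$, Lemma 4.1 and (2.1). □

For small $p$, divergence also occurs with linear data.

**Example 5.7** (A linear variational inequality). Take $X=\Sigma_3$, a power profile, perfect foresight, and $\alpha_k=1$. Let $J$ rotate $\mathbb R^2$ counterclockwise through a right angle. With $b=(x_{13},x_{23})^T$, put

$$m(x)=\begin{pmatrix}0&Jb\\(Jb)^T&x_{33}\end{pmatrix},\qquad F(x,y)=\langle m(x),y-x\rangle.$$

The map $m$ is linear and $\langle m(x),x\rangle=x_{33}^2\ge0$. So it is monotone, and (1.2) holds.

Let $v=(a,\rho)\in\mathbb R^2\times\mathbb R$ be a unit vector with $\rho>0$ small, and let $y=vv^T$. Then

$$\zeta:=(I-y)m(y)v=(\rho^2Ja,\rho^3)-\rho^4v.$$

Define the unit vector $u=\kappa v+\zeta/\kappa$, where $\kappa>0$ and $2\kappa^2=1+(1-4\|\zeta\|^2)^{1/2}$. The matrix $R=m(y)+y-uu^T$ satisfies $(I-y)Rv=0$. It is therefore normal to the crease of Example 2.4 at $y$, and $\|R\|=O(\rho)$. By Lemma 5.1, the move from $uu^T$ to $vv^T$ obeys (3.1) with error $O(\rho^q)$.

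The third coordinate of $u$ is $\rho+\rho^3+O(\rho^5)$. The polar angle of its first two coordinates exceeds that of $a$ by $\rho^2+O(\rho^4)$. The map $v\mapsto u$ is continuous and commutes with rotations about the third axis. By the intermediate value theorem, every unit vector $u$ with small $u_3>0$ thus comes from some $v$ with $0<\rho<u_3$.

Iterating gives a run with $\rho_k\downarrow0$ and $\rho_{k+1}^{-2}-\rho_k^{-2}\to2$, so that $\rho_k^2\sim1/(2k)$. The angle decreases by amounts that tend to zero and have infinite sum. Hence the run does not converge. Its errors are $O(k^{-q/2})$, and they satisfy (1.3) when $1<p<4/3$. □

We have not determined whether linear problems can defeat (1.3) for $4/3\le p<2$. Nor does Theorem 5.4 assert that (4.5) is necessary for error sequences that fail to be nonincreasing.

## References

[1] P.-A. Absil, R. Mahony and B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, *SIAM Journal on Optimization* 16 (2005) 531–547.

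[2] J. Bolte and E. Pauwels, Curiosities and counterexamples in smooth convex optimization, *Mathematical Programming* 195 (2022) 553–603.

[3] G. Chen and M. Teboulle, Convergence analysis of a proximal-like minimization algorithm using Bregman functions, *SIAM Journal on Optimization* 3 (1993) 538–543.

[4] I.S. Dhillon and J.A. Tropp, Matrix nearness problems with Bregman divergences, *SIAM Journal on Matrix Analysis and Applications* 29 (2007) 1120–1146.

[5] J. Eckstein, Approximate iterations in Bregman-function-based proximal algorithms, *Mathematical Programming* 83 (1998) 113–123.

[6] S.D. Flåm and A.S. Antipin, Equilibrium programming using proximal-like algorithms, *Mathematical Programming* 78 (1997) 29–41.

[7] K.C. Kiwiel, Proximal minimization methods with generalized Bregman functions, *SIAM Journal on Control and Optimization* 35 (1997) 1142–1168.

[8] A.S. Lewis, Convex analysis on the Hermitian matrices, *SIAM Journal on Optimization* 6 (1996) 164–177.

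[9] Yu. Nesterov and A. Nemirovski, On first-order algorithms for $\ell_1$/nuclear norm minimization, *Acta Numerica* 22 (2013) 509–575.

[10] J. Palis and W. de Melo, *Geometric Theory of Dynamical Systems* (Springer, New York, 1982).

[11] R.T. Rockafellar, Monotone operators and the proximal point algorithm, *SIAM Journal on Control and Optimization* 14 (1976) 877–898.

[12] O. Schlisselberg, U. Sherman, T. Koren and Y. Mansour, The hidden cost of approximation in online mirror descent, preprint, 2025.

[13] M.V. Solodov and B.F. Svaiter, An inexact hybrid generalized proximal point algorithm and some new results on the theory of Bregman functions, *Mathematics of Operations Research* 25 (2000) 214–230.

[14] L. Yang and K.-C. Toh, Bregman proximal point algorithm revisited: A new inexact version and its inertial variant, *SIAM Journal on Optimization* 32 (2022) 1523–1554.
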